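# On the Exact Error of the Approximate Fisher Information Matrix for Finite Mixtures of Multinomials

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix of a finite mixture of multinomials is known to approach a block-diagonal complete data matrix as the number of trials $m$ grows. We determine the error of this approximation. For fixed parameters it has exact order $m^{3/2}e^{-mC}$, where $C$ is the smallest Chernoff information between two components. The leading term is found explicitly, both for the matrix and for its inverse. For arbitrary parameters, the relative error lies between $\frac23\varepsilon$ and $(4+o(1))\,\varepsilon\log(1/\varepsilon)$, where $\varepsilon$ is a misclassification probability conditional on one trial. These bounds do not depend on the numbers of trials, categories or components, or on how small the probabilities are, and the constant 4 is optimal. For general component families with finite Kullback–Leibler divergences, we give a necessary and sufficient condition for the error to vanish, and an example in which it diverges.

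**Keywords:** Multinomial; Finite mixture; Missing information; Chernoff information; Fisher scoring.

## 1 Introduction

The subject of this paper is a block-diagonal approximation to the Fisher information matrix (FIM) of a finite mixture. It goes back to Blischke (1964) for binomial mixtures and to Morel and Nagaraj (1993) for the random-clumped multinomial. Raim, Liu, Neerchal and Morel (2014) formulated it for all finite mixtures of multinomials, identified it as a complete data FIM, and studied the resulting approximate Fisher scoring algorithm (AFSA). Their main result, Theorem 2.1, states that for fixed distinct components the difference between the exact and approximate matrices tends to zero as the cluster size $m$ grows. The proof gives the bound $O(m^2e^{-m\delta^2/2})$, where $\delta$ measures coordinatewise separation. They close by asking whether the approximation admits a bias correction, and whether the convergence extends to other models.

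Raim, Neerchal and Morel (2017) extended the convergence to clustered samples from exponential families, again through an exponentially small upper bound. Cortés Oyarce and Petrache (2026) prove an exponential upper bound for Gaussian mixtures with separated means, with constants depending on the dimension, the number of components and the smallest weight. The relative error of the approximation is also the local convergence rate of the Expectation-Maximization (EM) algorithm. In that form, Ma, Xu and Jordan (2000) bounded it for Gaussian mixtures by nearly the square root of an overlap measure, and Ma and Xu (2005) treated a class of exponential families. All of these are upper bounds. We know of no earlier result giving the leading term of the error, or a two-sided bound valid over the whole multinomial parameter space.

We strengthen the theorem of Raim et al. (2014) in three ways.

1. For fixed parameters, we replace the upper bound by an asymptotic equality (Theorem 2.1). The true exponent is strictly larger than $\delta^2/2$, and the leading term is an explicit low-rank correction.
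2. We bound the relative error from both sides with absolute constants (Theorem 2.2). This identifies exactly when the approximation is valid if the dimensions and parameters vary with $m$. Under bounded likelihood ratios, it leads to an explicit rate free of the number of categories (Theorem 2.5).
3. We extend the asymptotic equality to general families, including exponential families (Theorem 4.1), and find the condition under which convergence holds at all (Theorem 4.2).

Several ideas in the proofs are borrowed. Exponential tilting followed by a normal approximation is the method of Chernoff (1952) and Bahadur and Ranga Rao (1960). Zhou and Li (2018) used it to bound the Bayes error of a binary test from both sides, and our estimate (B.6) is a version of their bound. That the closest pair determines the error exponent among several hypotheses is also known (Leang and Johnson, 1997). Our uniform bound uses an inequality of Delyon (2009) and the method of mixtures for self-normalized sums (de la Peña, Klass and Lai, 2004). Requiring a function to stay small after one coordinate is fixed is a form of the "globalness" condition of Keevash et al. (2024) and Keller, Lifshitz and Marcus (2023).

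Section 2 states the results for multinomial mixtures, and section 3 applies them to scoring and standard errors. Section 4 treats other families, and section 5 concludes. Notation and standard tools are collected in Appendix A, and the longer proofs are in Appendix B.

## 2 Error of the Approximation to the Fisher Information Matrix

Let $s,k\ge2$ and $m\ge1$. A label $Z$ equals $a\in\{1,\dots,s\}$ with probability $\pi_a$. Given $Z=a$, the trials $Y_1,\dots,Y_m$ are independent and fall in category $j\in\{1,\dots,k\}$ with probability $p_{aj}$. All $\pi_a$ and $p_{aj}$ are positive. Only the vector of counts $\boldsymbol X$ is observed. Its density is $\mathrm P=\sum_a\pi_a\mathrm P_a$, where $\mathrm P_a$ is the density of $\mathrm{Mult}_k(\boldsymbol p_a,m)$.

The parameter is $\boldsymbol\theta=(\boldsymbol p_1,\dots,\boldsymbol p_s,\boldsymbol\pi)\in\mathbb R^{sk-1}$. Here and in matrix expressions, the last coordinate of each probability vector is dropped. We write $\mathrm E_a$ for expectation given $Z=a$, and $\tau_a=\pi_a\mathrm P_a/\mathrm P$ for the posterior probability of label $a$.

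Let $\mathcal I_m$ be the FIM of $\boldsymbol X$. Its approximation is the FIM of $(\boldsymbol X,Z)$,
$$
\widetilde{\mathcal I}_m=\mathrm{Blockdiag}(m\pi_1\boldsymbol F_1,\dots,m\pi_s\boldsymbol F_s,\boldsymbol F_\pi),
$$
where $\boldsymbol F_a=\mathrm{Diag}(\boldsymbol p_a)^{-1}+p_{ak}^{-1}\mathbf 1\mathbf 1^T$ and $\boldsymbol F_\pi=\mathrm{Diag}(\boldsymbol\pi)^{-1}+\pi_s^{-1}\mathbf 1\mathbf 1^T$.

With $\boldsymbol S_a=\nabla_{\boldsymbol\theta}\log(\pi_a\mathrm P_a)$, the observed score is $\mathrm E(\boldsymbol S_Z\mid\boldsymbol X)$. This gives the missing information identity (Louis, 1982)
$$
\boldsymbol\Delta_m:=\widetilde{\mathcal I}_m-\mathcal I_m=\mathrm E\,\mathrm{Var}(\boldsymbol S_Z\mid\boldsymbol X)=\sum_{a<b}\mathrm E\big[\tau_a\tau_b(\boldsymbol S_a-\boldsymbol S_b)(\boldsymbol S_a-\boldsymbol S_b)^T\big].\tag{2.1}
$$
The *relative error* is $\rho_m=\lambda_{\max}(\widetilde{\mathcal I}_m^{-1}\boldsymbol\Delta_m)$. It does not depend on the parameterization, and it is the smallest number for which
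$$
(1-\rho_m)\,\widetilde{\mathcal I}_m\preceq\mathcal I_m\preceq\widetilde{\mathcal I}_m.\tag{2.2}
$$

For a pair with $\boldsymbol p_a\ne\boldsymbol p_b$, put
$$
\ell_{ab}(j)=\log\frac{p_{bj}}{p_{aj}},\qquad \psi_{ab}(t)=\log\sum_jp_{aj}^{1-t}p_{bj}^t .
$$
The function $\psi_{ab}$ is strictly convex and vanishes at 0 and 1, so it has a unique minimizer $t=t_{ab}\in(0,1)$. Define the Chernoff information, the tilted distribution and the tilted variance by
$$
C_{ab}=-\psi_{ab}(t),\qquad q_{ab}(j)=e^{C_{ab}}p_{aj}^{1-t}p_{bj}^t,\qquad \sigma_{ab}^2=\psi_{ab}''(t).
$$
Let $C=\min_{a<b}C_{ab}$, and let $\mathcal E$ be the set of pairs $a<b$ attaining the minimum.

Call the pair *lattice* if $\ell_{ab}$ takes its values in a set $\ell_0+d\mathbb Z$, and in that case take $d>0$ maximal. With $G(y)=e^{(1-t)y}/(1+e^y)$, set
$$
\kappa_{ab}(m)=\begin{cases}d\sum_{n\in\mathbb Z}G\big(\log(\pi_b/\pi_a)+m\ell_0+nd\big)&\text{for a lattice pair},\\ \Gamma(t)\Gamma(1-t)&\text{otherwise},\end{cases}
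$$
$$
\omega_{ab}(m)=\frac{\pi_a^{1-t}\pi_b^t\,\kappa_{ab}(m)}{\sigma_{ab}\sqrt{2\pi m}}\;e^{-mC_{ab}}.
$$
In the lattice case $\kappa_{ab}(m)$ is a value of a fixed positive, continuous, periodic function. In both cases it is therefore bounded away from zero and infinity.

Finally, let $\boldsymbol v_{ab}\in\mathbb R^{sk-1}$ have $a$th block $\boldsymbol F_a(\boldsymbol q_{ab}-\boldsymbol p_a)$, $b$th block $-\boldsymbol F_b(\boldsymbol q_{ab}-\boldsymbol p_b)$, and zeros elsewhere. Let
$$
\boldsymbol z_{ab}=\widetilde{\mathcal I}_1^{-1}\boldsymbol v_{ab}+(\mathbf 0,\dots,\mathbf 0,\boldsymbol e_a-\boldsymbol e_b),
$$
where $\boldsymbol e_1,\dots,\boldsymbol e_{s-1}$ is the standard basis of $\mathbb R^{s-1}$ and $\boldsymbol e_s=\mathbf 0$.

**Theorem 2.1.** *Fix $\boldsymbol\theta$ with $\boldsymbol p_1,\dots,\boldsymbol p_s$ distinct. As $m\to\infty$,*
$$
\widetilde{\mathcal I}_m-\mathcal I_m=m^2\sum_{(a,b)\in\mathcal E}\omega_{ab}(m)\,\boldsymbol v_{ab}\boldsymbol v_{ab}^T+o(m^{3/2}e^{-mC}),\tag{2.3}
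$$
$$
\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}=\sum_{(a,b)\in\mathcal E}\omega_{ab}(m)\,\boldsymbol z_{ab}\boldsymbol z_{ab}^T+o(m^{-1/2}e^{-mC}),\tag{2.4}
$$
$$
\rho_m=m\,\lambda_{\max}\Big(\widetilde{\mathcal I}_1^{-1}\sum_{(a,b)\in\mathcal E}\omega_{ab}(m)\,\boldsymbol v_{ab}\boldsymbol v_{ab}^T\Big)+o(m^{1/2}e^{-mC}).\tag{2.5}
$$
*The three errors have exact orders $m^{3/2}e^{-mC}$, $m^{-1/2}e^{-mC}$ and $m^{1/2}e^{-mC}$, respectively.*

If the closest pair $(a,b)$ is unique, both leading matrices have rank one. With $\chi^2(\boldsymbol q\|\boldsymbol p)=\sum_{j=1}^k(q_j-p_j)^2/p_j$, formula (2.5) then becomes
$$
\rho_m\sim m\,\omega_{ab}(m)\left\{\frac{\chi^2(\boldsymbol q_{ab}\|\boldsymbol p_a)}{\pi_a}+\frac{\chi^2(\boldsymbol q_{ab}\|\boldsymbol p_b)}{\pi_b}\right\}.\tag{2.6}
$$

To compare with the earlier exponent, let $\delta_{ab}=\max_j|p_{aj}-p_{bj}|$. This is at most the total variation distance, whose square is at most $1-e^{2\psi_{ab}(1/2)}$ by the Cauchy–Schwarz inequality. Hence
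$$
C_{ab}\ge-\tfrac12\log(1-\delta_{ab}^2)>\delta_{ab}^2/2 .
$$
The ratio of the two exponents is unbounded: splitting every category into $N$ equal parts divides $\delta_{ab}$ by $N$ and leaves $C_{ab}$ unchanged.

A limit with $\boldsymbol\theta$ fixed says little about applications such as text analysis, where $k$ exceeds $m$ and most probabilities are tiny. For these we use
$$
\varepsilon_m=\max_{a,j}\ \mathrm E_a\big[1-\tau_a(\boldsymbol X)\mid Y_1=j\big].
$$
This is the probability that a label drawn from the posterior is wrong, in the worst case over the true label and the outcome of one trial.

**Theorem 2.2.** *For all $s$, $k$, $m$ and $\boldsymbol\theta$, with $L=\log(1/\varepsilon_m)$,*
$$
\tfrac23\,\varepsilon_m\ \le\ \rho_m\ \le\ \varepsilon_m\min\big\{4L+6\log(1+L)+28,\ 2m+2\big\}.\tag{2.7}
$$
*Consequently, along any sequence of multinomial mixtures, in which $s$, $k$, $m$ and $\boldsymbol\theta$ may all vary, the relative error tends to zero if and only if $\varepsilon_m$ does.*

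The upper bound can be used without summing over the sample space. For distinct components, $1-\tau_a\le\sum_{b\ne a}(\pi_b\mathrm P_b/\pi_a\mathrm P_a)^{t_{ab}}$, so
$$
\varepsilon_m\le\max_{a,j}\sum_{b\ne a}\Big(\frac{\pi_bp_{bj}}{\pi_ap_{aj}}\Big)^{t_{ab}}e^{-(m-1)C_{ab}}.\tag{2.8}
$$
The right side of (2.7) is increasing in $\varepsilon_m\in(0,1]$, so (2.8) may be substituted whenever it is at most one.

**Example 2.3 (Sharpness).** Take $s=k=2$, equal weights, $p_{11}=(1+\eta)/2$ and $p_{21}=(1-\eta)/2$, with $0<\eta<1$. Then $q_{12}$ is uniform, $C=-\frac12\log(1-\eta^2)$, and (2.6) gives $\rho_m\sim4m\,\omega_{12}\,\eta^2/(1-\eta^2)$. By symmetry,
$$
\pi_ap_{aj}\,\mathrm E_a[1-\tau_a\mid Y_1=j]=\mathrm E[\tau_1\tau_2I(Y_1=j)]=\tfrac12\mathrm E[\tau_1\tau_2].
$$
Thus $\varepsilon_m\sim2\omega_{12}/(1-\eta)$ by (B.2), and
$$
\lim_{m\to\infty}\frac{\rho_m}{\varepsilon_m\log(1/\varepsilon_m)}=\frac{4\eta^2}{-(1+\eta)\log(1-\eta^2)}.
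$$
This tends to 4 as $\eta\to0$, so the constant 4 in (2.7) cannot be lowered.

Now fix $m=3$ and let $\eta\to1$. With probability tending to one, $Y_2$ and $Y_3$ both fall in the likely category, and the posterior odds of the true label are then at least $(1+\eta)/(1-\eta)$. Hence $\varepsilon_3\to0$, while $\rho_3\le8\varepsilon_3$. The order of the lower bound is therefore also optimal.

**Example 2.4 (The conditioning is needed).** Take $s=k=2$, equal weights, $p_{11}=4^{-m}$ and $p_{21}=1/2$. The components stay separated, and the rule that reports label 1 exactly when $X_1=0$ errs with probability at most $2^{-m}$. However, $\mathrm P_2/\mathrm P_1\ge2^m$ whenever $X_1\ge1$. So $\varepsilon_m\to1$ and $\liminf\rho_m\ge2/3$. Neither separation nor a small Bayes error is enough to justify the approximation uniformly.

When likelihood ratios are bounded, the relative error has an explicit order. Put $\varphi(x)=\sqrt{1+x}\,e^{-x}$.

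**Theorem 2.5.** *Suppose the components are distinct, and that $|\log(p_{bj}/p_{aj})|\le B$ and $|\log(\pi_b/\pi_a)|\le B$ for all $a,b,j$. There is a constant $K$, depending only on $B$, such that for all $m\ge1$,*
$$
K^{-1}\varphi(mC)\ \le\ \rho_m\ \le\ K\max_a\sum_{b\ne a}\varphi(mC_{ab})\ \le\ K(s-1)\,\varphi(mC).
$$

For bounded $s$ and $B$, the approximation is thus valid exactly when $mC\to\infty$, whatever the number of categories and even if the components approach one another.

## 3 Approximate Fisher Scoring and Standard Errors

Replacing the sample average of the score by its expectation under $\boldsymbol\theta$ turns an AFSA step into the population map
$$
\boldsymbol\vartheta\mapsto\boldsymbol\vartheta+\widetilde{\mathcal I}_m^{-1}(\boldsymbol\vartheta)\,\mathrm E_{\boldsymbol\theta}\nabla_{\boldsymbol\vartheta}\log\mathrm P(\boldsymbol X;\boldsymbol\vartheta).
$$
Its *local rate* is the spectral radius of its Jacobian at $\boldsymbol\theta$. The local rate of population EM is defined in the same way.

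**Corollary 3.1.** *The local rates of population AFSA and EM both equal $\rho_m$. They therefore satisfy Theorems 2.1, 2.2 and 2.5 under the respective hypotheses.*

*Proof.* The expected score vanishes at $\boldsymbol\theta$ and has derivative $-\mathcal I_m$ there. The AFSA Jacobian is therefore $\widetilde{\mathcal I}_m^{-1}\boldsymbol\Delta_m$, whose eigenvalues are nonnegative. EM has the same Jacobian (Dempster, Laird and Rubin, 1977). □

**Corollary 3.2.** *Along any sequence of multinomial mixtures with nonsingular FIMs, the variance ratio $\boldsymbol u^T\mathcal I_m^{-1}\boldsymbol u/\boldsymbol u^T\widetilde{\mathcal I}_m^{-1}\boldsymbol u$ tends to one uniformly in $\boldsymbol u\ne\mathbf 0$ if and only if $\varepsilon_m\to0$.*

*Proof.* By (2.2) and the minimality of $\rho_m$, the ratio is at least one and its maximum is $(1-\rho_m)^{-1}$. Apply Theorem 2.2. □

Formula (2.4) gives a large cluster answer to the question of bias correction. Adding $\sum_{\mathcal E}\omega_{ab}\boldsymbol z_{ab}\boldsymbol z_{ab}^T$ to $\widetilde{\mathcal I}_m^{-1}$ preserves positive definiteness and removes the whole leading error, including its off-diagonal blocks.

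Inequality (2.2) is preserved under sums and under multiplication on both sides by a Jacobian. Our upper bounds therefore apply to independent samples with varying cluster sizes, using $\max_i\rho_{m_i}$, and to smooth submodels such as the random-clumped multinomial.

## 4 Other Component Families

Now let the trials be independent given $Z=a$, with density $f_a=f(\cdot\,;\boldsymbol\beta_a)$, and let $\boldsymbol X=(Y_1,\dots,Y_m)$. The parameter $(\boldsymbol\beta_1,\dots,\boldsymbol\beta_s,\boldsymbol\pi)$ is fixed, and the component distributions are distinct. Assume that the family is differentiable in quadratic mean at each $\boldsymbol\beta_a$, with score $\boldsymbol h_a$ and nonsingular FIM $\boldsymbol F_a$. The observed score is again the conditional expectation of the complete data score (van der Vaart, 1998, section 25.5), so (2.1) holds.

If the components are mutually absolutely continuous, the definitions preceding Theorem 2.1 apply with integrals in place of sums. The two blocks of $\boldsymbol v_{ab}$ become $\mathrm E_{q_{ab}}\boldsymbol h_a$ and $-\mathrm E_{q_{ab}}\boldsymbol h_b$.

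**Theorem 4.1.** *If the components are mutually absolutely continuous and $\mathrm E_{q_{ab}}\|\boldsymbol h_a\|^2<\infty$ for all $a\ne b$, then (2.3)–(2.5) hold.*

Consider a minimal exponential family whose natural parameters $\boldsymbol\beta_a$ are interior points. Then $q_{ab}$ is the member with parameter $(1-t_{ab})\boldsymbol\beta_a+t_{ab}\boldsymbol\beta_b$, so the hypotheses hold. The mean map is injective, so $\boldsymbol v_{ab}\ne\mathbf 0$. The error studied by Raim et al. (2017) therefore has exact order $m^{3/2}e^{-mC}$.

Without the additional hypotheses of Theorem 4.1, what matters is the information carried by observations that strongly favor a wrong component. Define
$$
H(u)=\sum_{a\ne b}\mathrm E_a\Big[\|\boldsymbol h_a(Y_1)\|^2\,I\big(f_b(Y_1)>e^uf_a(Y_1)\big)\Big].
$$

**Theorem 4.2.** *The relative error $\rho_m$ always tends to zero, and for some $c_1>0$,*
$$
\operatorname{tr}\boldsymbol\Delta_m\le mH(c_1m)+O(e^{-c_1m/4}).
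$$
*If all Kullback–Leibler divergences $\mathrm{KL}(f_a\|f_b)$ are finite, then for some $c_2,c_3>0$,*
$$
\operatorname{tr}\boldsymbol\Delta_m\ge c_3\,mH(c_2m)-O(e^{-c_1m/4}).
$$
*In that case $\widetilde{\mathcal I}_m-\mathcal I_m\to\mathbf 0$ if and only if $uH(u)\to0$ as $u\to\infty$.*

**Example 4.3 (Convergence can fail).** For $\alpha>1$, mix two distinct translates of the density
$$
f(y)\propto|y|\,e^{-|y|}\{\log(e+1/|y|)\}^{-\alpha}.
$$
The function $f'/f$ is bounded outside any neighborhood of zero. Near zero, $f'^2/f\asymp|y|^{-1}\{\log(1/|y|)\}^{-\alpha}$. Thus $f$ is absolutely continuous with finite Fisher information, and its location family is differentiable in quadratic mean (Lehmann and Romano, 2005, section 12.2). The divergences are finite because $|\log f(y)|=O(1+|y|+|\log|y||)$.

The ratio $f_b/f_a$ is bounded outside any neighborhood of the center $\beta_a$, and its logarithm is asymptotic to $\log(1/|y-\beta_a|)$ as $y\to\beta_a$. Integration gives $H(u)\asymp u^{1-\alpha}$, and so
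$$
\operatorname{tr}(\widetilde{\mathcal I}_m-\mathcal I_m)\asymp m^{2-\alpha}.
$$
The error diverges for $\alpha<2$, and it vanishes only polynomially for $\alpha>2$.

## 5 Conclusions

For a fixed multinomial mixture, the leading error of the complete data approximation comes from the pairs closest in Chernoff information, each contributing an explicit rank-one matrix. Over all multinomial mixtures, the relative error is determined by the single probability $\varepsilon_m$, up to a logarithmic factor that cannot be removed. The same results describe the local speed of AFSA and EM and the accuracy of approximate standard errors. For other regular families, relative convergence always holds, while convergence of the difference can fail.

The constant $2/3$ and the lower-order terms in (2.7) are not claimed to be optimal. The correction in (2.4) is asymptotic, and its accuracy when $mC$ is small has not been studied here.

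## A Preliminaries and Notation

We work with the sequence of trials and write $\mathrm P_a=\prod_if_a(Y_i)$. For multinomials, $f_a(j)=p_{aj}$, and passing from counts to sequences changes neither $\tau_a$ nor $\boldsymbol S_a$.

The score $\boldsymbol S_a$ has $a$th block $\sum_i\boldsymbol h_a(Y_i)$, last block $\boldsymbol F_\pi(\boldsymbol e_a-\boldsymbol\pi)$, and zeros elsewhere. For multinomials, the $j$th coordinate of $\boldsymbol h_a(y)$ is $I(y=j)/p_{aj}-I(y=k)/p_{ak}$. Hence $\mathrm E_q\boldsymbol h_a=\boldsymbol F_a(\boldsymbol q-\boldsymbol p_a)$, and the two definitions of $\boldsymbol v_{ab}$ agree.

When a pair $(a,b)$ is fixed, we drop the subscripts on $\ell,\psi,t,q,\sigma$ and put
$$
\gamma=\log(\pi_b/\pi_a),\qquad\Lambda=\sum_{i=1}^m\ell(Y_i),\qquad\sigma_m=\sigma\sqrt m .
$$
Let $\mathrm Q$ be the law of $m$ independent draws from $q$, so that
$$
\mathrm P_a=e^{-mC_{ab}-t\Lambda}\,\mathrm Q.\tag{A.1}
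$$
Under $q$, the variable $\ell$ has mean $\psi'(t)=0$ and variance $\sigma^2>0$. All its moments are finite, since $\psi$ is finite near $t$.

We use two classical results (Durrett, 2019, sections 3.4 and 3.5). The Berry–Esseen inequality states that
$$
\sup_x\big|\mathrm Q(\Lambda\le x)-\Phi(x/\sigma_m)\big|\le\frac{3\,\mathrm E_q|\ell|^3}{\sigma^2\sigma_m},\tag{A.2}
$$
where $\Phi$ is the standard normal distribution function. The local limit theorem gives the following for a fixed pair:

- In the nonlattice case, $\sqrt{2\pi}\,\sigma_m\mathrm Q(\Lambda\in J)$ tends to the length of $J$, for each bounded interval $J$.
- In the lattice case, $\sqrt{2\pi}\,\sigma_m\mathrm Q(\Lambda=y)\to d$, uniformly over $y\in m\ell_0+d\mathbb Z$ in any bounded set.

## B Additional Proofs

### B.1 The leading term

In this subsection the hypotheses of Theorem 4.1 are in force. Since
$$
\tau_a\tau_b\mathrm P=(\tau_a+\tau_b)\frac{\pi_a\mathrm P_a\,\pi_b\mathrm P_b}{\pi_a\mathrm P_a+\pi_b\mathrm P_b},
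$$
equation (A.1) gives, for any nonnegative function $\Xi$ of the trials,
$$
\mathrm E[\tau_a\tau_b\Xi]=\pi_a^{1-t}\pi_b^te^{-mC_{ab}}\,\mathrm E_{\mathrm Q}\big[G(\Lambda+\gamma)(\tau_a+\tau_b)\Xi\big]\le e^{-mC_{ab}}\,\mathrm E_{\mathrm Q}\Xi.\tag{B.1}
$$

**Lemma B.1.** *For each pair, $\sqrt{2\pi}\,\sigma_m\,\mathrm E_{\mathrm Q}G(\Lambda+\gamma)=\kappa_{ab}(m)+o(1)$.*

*Proof.* By (A.2), $\Lambda$ falls in any unit interval with probability $O(m^{-1/2})$, uniformly over intervals. Also $G(y)\le e^{-t_0|y|}$ with $t_0=\min(t,1-t)$. The event $|\Lambda+\gamma|>N$ therefore contributes $O(e^{-t_0N})$ to the left side, uniformly in $m$. The corresponding tails of the lattice sum and of $\int G$ obey the same bound.

On $|\Lambda+\gamma|\le N$, apply the local limit theorem, approximating $G$ uniformly by step functions in the nonlattice case. Then let $N\to\infty$, and note that $\int G=\int_0^\infty x^{-t}(1+x)^{-1}dx=\Gamma(t)\Gamma(1-t)$. □

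The next lemma shows that no third component interferes with a closest pair, even if several pairs are tied.

**Lemma B.2.** *If $(a,b)\in\mathcal E$ and $c\notin\{a,b\}$, then $\mathrm E_{\mathrm Q}\tau_c=O(1/m)$.*

*Proof.* For each component $r$, put $u_r=\log(q/f_r)-C$. Then $u_a=t\ell$ and $u_b=-(1-t)\ell$, so $\mathrm{KL}(q\|f_a)=\mathrm{KL}(q\|f_b)=C$.

We claim that $\mathrm{KL}(q\|f_c)>C$. Otherwise,
$$
C\ge(1-t_{ac})\mathrm{KL}(q\|f_a)+t_{ac}\mathrm{KL}(q\|f_c)=\mathrm{KL}(q\|q_{ac})+C_{ac}.
$$
Since $C_{ac}\ge C$, this forces $q_{ac}=q$ and $C_{ac}=C$. It follows that $(1-t_{ac})u_a+t_{ac}u_c=0$, so $u_c$ is a negative multiple of $u_a$. The same argument makes $u_c$ a negative multiple of $u_b$. This is impossible, because $u_b$ is a negative multiple of $u_a\ne0$.

Thus $\zeta=\log(f_c/f_a)$ has $q$-mean $C-\mathrm{KL}(q\|f_c)\in[-\infty,0)$. By Hölder's inequality,
$$
\mathrm E_qe^{(1-t)\zeta}=e^C\int f_c^{1-t}f_b^t\le e^C.
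$$
For large $N$, the variable $\max(\zeta,-N)$ therefore has finite variance and negative mean, say $-2\eta$. Chebyshev's inequality gives $\mathrm Q(\sum_i\zeta(Y_i)>-\eta m)=O(1/m)$. Outside this event, $\tau_c\le(\pi_c/\pi_a)e^{-\eta m}$. □

*Proof of Theorems 2.1 and 4.1.* Since $G\le1$ and $\tau_a+\tau_b=1-\sum_{c\ne a,b}\tau_c$, equation (B.1) and the two lemmas give
$$
\mathrm E[\tau_a\tau_b]\sim\omega_{ab}(m),\qquad(a,b)\in\mathcal E.\tag{B.2}
$$

Suppose that random vectors $\boldsymbol D_m$ and a constant vector $\boldsymbol D$ satisfy $\mathrm E_{\mathrm Q}\|\boldsymbol D_m-\boldsymbol D\|^2=O(1/m)$. By (B.1),
$$
\mathrm E[\tau_a\tau_b\|\boldsymbol D_m-\boldsymbol D\|^2]=O(m^{-1}e^{-mC_{ab}}).
$$
Expand the outer product and bound the cross terms by the Cauchy–Schwarz inequality. For $(a,b)\in\mathcal E$ this yields
$$
\mathrm E[\tau_a\tau_b\boldsymbol D_m\boldsymbol D_m^T]=\omega_{ab}(m)\boldsymbol D\boldsymbol D^T+o(m^{-1/2}e^{-mC}).\tag{B.3}
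$$
For $(a,b)\notin\mathcal E$, the left side is $O(e^{-mC_{ab}})=o(m^{-1/2}e^{-mC})$ by (B.1).

We apply this with the following three choices.

| $\boldsymbol D_m$ | $\boldsymbol D$ |
|---|---|
| $m^{-1}(\boldsymbol S_a-\boldsymbol S_b)$ | $\boldsymbol v_{ab}$ |
| $m^{-1/2}\widetilde{\mathcal I}_m^{-1/2}(\boldsymbol S_a-\boldsymbol S_b)$ | $\widetilde{\mathcal I}_1^{-1/2}\boldsymbol v_{ab}$ |
| $\widetilde{\mathcal I}_m^{-1}(\boldsymbol S_a-\boldsymbol S_b)$ | $\boldsymbol z_{ab}$ |

In each case, the component blocks of $\boldsymbol D_m-\boldsymbol D$ are centered sample means with finite variance under $\mathrm Q$. The last block is deterministic and $O(m^{-1/2})$. So the mean square condition holds.

Sum over pairs using (2.1). The first choice gives (2.3). The second expands $\boldsymbol M=\widetilde{\mathcal I}_m^{-1/2}\boldsymbol\Delta_m\widetilde{\mathcal I}_m^{-1/2}$, whose spectral norm is $\rho_m$, and gives (2.5). In particular, $\mathcal I_m$ is invertible for large $m$.

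The third choice shows that $\widetilde{\mathcal I}_m^{-1}\boldsymbol\Delta_m\widetilde{\mathcal I}_m^{-1}$ equals the right side of (2.4). Moreover,
$$
\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}-\widetilde{\mathcal I}_m^{-1}\boldsymbol\Delta_m\widetilde{\mathcal I}_m^{-1}=\widetilde{\mathcal I}_m^{-1/2}\boldsymbol M^2(\boldsymbol I-\boldsymbol M)^{-1}\widetilde{\mathcal I}_m^{-1/2}.
$$
This is $O(\rho_m^2)=O(me^{-2mC})$, because $\widetilde{\mathcal I}_m^{-1}$ is bounded. This proves (2.4).

For multinomials the hypotheses of Theorem 4.1 are automatic, and $\boldsymbol v_{ab}$ and $\boldsymbol z_{ab}$ are nonzero. The leading matrices are sums of positive semidefinite terms, which cannot cancel. The stated orders are therefore exact. □

### B.2 The uniform bounds

We first prove two inequalities for sums of independent variables. They require only second moments, which is why the constants in Theorem 2.2 do not depend on small probabilities.

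**Lemma B.3.** *Let $\xi_1,\dots,\xi_n$ be independent with mean zero and $\sum_i\mathrm E\xi_i^2\le1$. Put*
$$
T=\sum_i\xi_i,\qquad W=\frac13\Big(2+\sum_i\xi_i^2\Big),\qquad U=T^2/W.
$$
*Then $\Pr(U\ge u)\le3u^{3/2}e^{-u/2}$ for $u\ge4$.*

*Proof.* The function $\log(1+y+y^2/3)-y+y^2/6$ vanishes at zero and has derivative $y^3/\{9(1+y+y^2/3)\}$, so it is nonnegative. This is Delyon's inequality $e^{y-y^2/6}\le1+y+y^2/3$. It gives $\mathrm E\exp(\lambda\xi_i-\lambda^2\xi_i^2/6)\le\exp(\lambda^2\mathrm E\xi_i^2/3)$, and by independence,
$$
\mathrm E\exp(\lambda T-\lambda^2W/2)\le1,\qquad\lambda\in\mathbb R.\tag{B.4}
$$

Let $x=\sqrt u$ and $A=\{T\ge x\sqrt W,\ W\le e^{x^2/2}\}$. On $A$, every $\lambda\in[x/\sqrt W,(x+1)/\sqrt W]$ satisfies
$$
\lambda T-\frac{\lambda^2W}2\ge\frac{x^2-(\lambda\sqrt W-x)^2}2\ge\frac{x^2-1}2 .
$$
Since $W\ge2/3$, on $A$ this interval lies inside the fixed interval $[xe^{-x^2/4},(x+1)\sqrt{3/2}]$. Integrating (B.4) over the latter against $d\lambda/\lambda$, and using $\frac12\log\frac32<\frac14$, we get
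$$
\Pr(A)\,e^{(x^2-1)/2}\log(1+1/x)\le\log(1+1/x)+(x^2+1)/4.
$$

The same bound holds with $-T$ in place of $T$. Also $\log(1+1/x)\ge1/(x+1)$, and $\Pr(W>e^{x^2/2})\le e^{-x^2/2}$ because $\mathrm EW\le1$. Hence
$$
\Pr(U\ge x^2)\le e^{-x^2/2}\Big[1+2\sqrt e\,\big\{1+(x+1)(x^2+1)/4\big\}\Big].
$$
The bracket divided by $x^3$ is decreasing in $x$, and is less than 3 at $x=2$. □

**Lemma B.4.** *Let $Y_1,\dots,Y_m$ be independent, and let $w=w(Y_1,\dots,Y_m)\in[0,1]$ satisfy $\mathrm E(w\mid Y_i)\le\varepsilon$ for every $i$, where $0<\varepsilon\le1$. Put $L=\log(1/\varepsilon)$. If $g$ is a sum of square integrable functions of the individual $Y_i$, then*
$$
\mathrm E[wg^2]\le\varepsilon\min\{2L+3\log(1+L)+14,\ m+1\}\;\mathrm Eg^2 .
$$

*Proof.* The claim is clear for constant $g$. Otherwise write $g=\mathrm Eg+\sqrt{\mathrm{Var}\,g}\;T$, where $T=\sum_i\xi_i$, each $\xi_i$ is a centered function of $Y_i$, and $\sum_i\mathrm E\xi_i^2=1$. The Cauchy–Schwarz inequality gives $g^2\le(1+T^2)\,\mathrm Eg^2$, so it suffices to bound $\mathrm E[w(1+T^2)]$. The bound $(m+1)\varepsilon$ follows from $T^2\le m\sum_i\xi_i^2$.

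For the other bound, take $W$ and $U$ as in Lemma B.3, and let $u_0=2L+3\log(1+L)+10$. Then $10\le u_0\le10(1+L)$, and $(u/u_0)^{3/2}\le e^{0.15(u-u_0)}$ for $u\ge u_0$. Lemma B.3 gives
$$
\mathrm E(U-u_0)_+\le\frac{3u_0^{3/2}e^{-u_0/2}}{0.35}\le\frac{3\cdot10^{3/2}e^{-5}}{0.35}\,\varepsilon\le2\varepsilon .
$$
Since $wU\le u_0w+(U-u_0)_+$, we obtain $\mathrm E[wU]\le(u_0+2)\varepsilon$.

Define $T_i,W_i,U_i$ in the same way with $\xi_i$ omitted. The variable $U_i$ satisfies Lemma B.3 and is independent of $Y_i$, so the same argument gives $\mathrm E[wU_i\mid Y_i]\le(u_0+2)\varepsilon$. By the Cauchy–Schwarz inequality,
$$
U=\frac{(\xi_i+T_i)^2}{\xi_i^2/3+W_i}\le3+U_i .
$$
Therefore
$$
T^2=WU\le\tfrac23U+\tfrac13\sum_i\xi_i^2(3+U_i).
$$
Multiply by $w$ and take expectations, conditioning on $Y_i$ in the $i$th term. This gives
$$
\mathrm E[wT^2]\le\tfrac23(u_0+2)\varepsilon+\tfrac13(u_0+5)\varepsilon=(u_0+3)\varepsilon .
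$$
Adding $\mathrm Ew\le\varepsilon$ completes the proof. □

We return to multinomials. Let $\mathcal A$ be the $k$-dimensional space of linear functions of the counts. It contains the constants, and each of its elements is a sum of functions of the individual trials. Put
$$
r_a=\max_{g\in\mathcal A\setminus\{0\}}\frac{\mathrm E_a[(1-\tau_a)g^2]}{\mathrm E_ag^2}.
$$

**Lemma B.5.** $\max_ar_a\le\rho_m\le2\max_ar_a$.

*Proof.* The map $\boldsymbol u\mapsto(\boldsymbol u^T\boldsymbol S_a)_{a=1}^s$ sends $\mathbb R^{sk-1}$ into the hyperplane of $\mathcal A^s$ on which $\mathrm Eg_Z(\boldsymbol X)=0$. It is injective because $\widetilde{\mathcal I}_m$ is positive definite, so it is onto that hyperplane.

Centering $g_Z$ leaves its conditional variance unchanged and does not increase its second moment. By (2.1), $\rho_m$ is therefore the least constant for which
$$
\sum_{a<b}\mathrm E[\tau_a\tau_b(g_a-g_b)^2]\le\rho_m\sum_a\pi_a\mathrm E_ag_a^2\quad\text{for all }(g_1,\dots,g_s)\in\mathcal A^s .
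$$
If only $g_a$ is nonzero, the left side equals $\pi_a\mathrm E_a[(1-\tau_a)g_a^2]$, which gives the lower bound. In general, $(g_a-g_b)^2\le2g_a^2+2g_b^2$ shows that the left side is at most $2\sum_a\pi_a\mathrm E_a[(1-\tau_a)g_a^2]$, which gives the upper bound. □

*Proof of Theorem 2.2.* By symmetry in the trials, $w=1-\tau_a$ satisfies the hypothesis of Lemma B.4 under $\mathrm P_a$ with $\varepsilon=\varepsilon_m$. Lemmas B.4 and B.5 give the upper bound.

For the lower bound, choose $a,j$ attaining $\varepsilon_m$, and let $\mu=mp_{aj}$. Then $\mathrm E_a[wX_j]=\mu\varepsilon_m$ and $\mathrm E_aX_j^2\le\mu+\mu^2$.

- If $\mu\le1/2$, the inequality $X_j\le X_j^2$ gives $\varepsilon_m\le(1+\mu)r_a$.
- If $\mu>1/2$, the inequality $X_j\le(X_j+\mu)^2/(4\mu)$ gives $\varepsilon_m\le\{1+1/(4\mu)\}r_a$.

In both cases $\varepsilon_m\le\frac32r_a\le\frac32\rho_m$. □

*Proof of Theorem 2.5.* All implied constants in this proof depend only on $B$. Fix $a\ne b$, and put
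$$
x=mC_{ab},\qquad w_{ab}=\frac{\pi_b\mathrm P_b}{\pi_a\mathrm P_a+\pi_b\mathrm P_b},\qquad r_{ab}=\max_{g\in\mathcal A\setminus\{0\}}\frac{\mathrm E_a[w_{ab}g^2]}{\mathrm E_ag^2}.
$$
We have $\max_{b\ne a}w_{ab}\le1-\tau_a\le\sum_{b\ne a}w_{ab}$, and $\varphi$ is decreasing. By Lemma B.5, it suffices to show $r_{ab}\asymp\varphi(x)$.

*Step (i): the mean of $w_{ab}$.* For $u\in[0,1]$, $\psi''(u)$ is the variance of $\ell$ under the distribution proportional to $p_{aj}e^{u\ell(j)}$. Any two of these distributions have density ratio at most $e^{2B}$, so $\psi''(u)\asymp\sigma^2$. Taylor expansion about $t$, with $\psi(0)=\psi(1)=0$, gives $C_{ab}\asymp t^2\sigma^2\asymp(1-t)^2\sigma^2$. Hence $t\asymp1-t\asymp1$ and $\sigma_m^2\asymp x$.

The right side of (A.2) is at most $3B/\sigma_m$. Under $\mathrm Q$, the variable $\Lambda$ therefore falls in any unit interval with probability $\lesssim(1+x)^{-1/2}$. In the other direction,
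$$
\mathrm Q(|\Lambda|\le15B)\gtrsim(1+x)^{-1/2}.\tag{B.5}
$$
Indeed, if $\sigma_m\le15B/2$, Chebyshev's inequality bounds this probability below by $3/4$. Otherwise, use (A.2) and $2\Phi(y)-1\ge0.47y$ on $[0,2]$ to bound it below by $(7.05-6)B/\sigma_m$.

Since $w_{ab}\asymp\min(1,e^\Lambda)$, equation (A.1) gives
$$
w_{ab}\mathrm P_a\asymp e^{-x}\min\{e^{-t\Lambda},e^{(1-t)\Lambda}\}\,\mathrm Q .
$$
Summing over unit intervals for the upper bound, and using (B.5) for the lower bound, we obtain
$$
\mathrm E_aw_{ab}\asymp\mathrm E_a[w_{ab}I(|\Lambda|\le15B)]\asymp e^{-x}(1+x)^{-1/2}.\tag{B.6}
$$

*Step (ii): the upper bound.* Changing one trial changes $\Lambda$ by at most $2B$, and hence changes $w_{ab}$ by a factor of at most $e^{2B}$. So $\varepsilon=\max_j\mathrm E_a[w_{ab}\mid Y_1=j]$ also has the order in (B.6), and $\log(1/\varepsilon)\lesssim1+x$. Lemma B.4 gives $r_{ab}\lesssim\varphi(x)$.

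*Step (iii): the lower bound.* If $x\le30B$, take $g=1$ and use (B.6). Otherwise take $g=\Lambda-\mathrm E_a\Lambda\in\mathcal A$, for which $\mathrm E_ag^2=m\psi''(0)\asymp x$. Convexity gives $-\mathrm E_a\Lambda=-m\psi'(0)\ge x$. Thus $g\ge x/2$ when $|\Lambda|\le15B$, and (B.6) yields
$$
r_{ab}\gtrsim xe^{-x}(1+x)^{-1/2}\gtrsim\varphi(x).\qquad\square
$$

### B.3 The convergence criterion

*Proof of Theorem 4.2.* The components are distinct, so there is $c_1>0$ with $\int\sqrt{f_af_b}\le e^{-c_1}$ for all $a\ne b$. Fix $a$. Write $w=1-\tau_a$ and $R_b=f_b/f_a$, which is defined almost surely under $f_a$ and has $\mathrm E_aR_b\le1$. Then
$$
w\le\sum_{b\ne a}\min\Big\{1,\ \sqrt{\pi_b/\pi_a}\prod_{i=1}^m\sqrt{R_b(Y_i)}\Big\}.\tag{B.7}
$$
In particular $\mathrm E_aw=O(e^{-c_1m})$. By (2.1), the $\boldsymbol\pi$ block of $\boldsymbol\Delta_m$ is $O(e^{-c_1m})$.

Again by (2.1), the $a$th diagonal block has trace
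$$
\pi_am\,\mathrm E_a[w\|\boldsymbol h_a(Y_1)\|^2]+\pi_am(m-1)\,\mathrm E_a[w\,\boldsymbol h_a(Y_1)^T\boldsymbol h_a(Y_2)].
$$
The Cauchy–Schwarz inequality gives $(\mathrm E_a[\|\boldsymbol h_a\|\sqrt{R_b}])^2\le\operatorname{tr}\boldsymbol F_a$. By (B.7) and independence, the second term is therefore $O(m^2e^{-c_1m})$ in absolute value. Hence
$$
\operatorname{tr}\boldsymbol\Delta_m=m\sum_a\pi_a\mathrm E_a[(1-\tau_a)\|\boldsymbol h_a(Y_1)\|^2]+O(m^2e^{-c_1m}).\tag{B.8}
$$

Conditioning (B.7) on $Y_1$ gives
$$
\mathrm E_a[w\mid Y_1]\le\sum_{b\ne a}I\big(R_b(Y_1)>e^{c_1m}\big)+O(e^{-c_1m/2}),
$$
with a nonrandom remainder. Substitution in (B.8) proves the upper bound.

Dominated convergence gives $H(u)\to0$, so $\operatorname{tr}\boldsymbol\Delta_m=o(m)$. The matrix $\widetilde{\mathcal I}_m^{-1}$ is block-diagonal, with component blocks $O(1/m)$ and a constant $\boldsymbol\pi$ block. It follows that $\rho_m\le\operatorname{tr}(\widetilde{\mathcal I}_m^{-1}\boldsymbol\Delta_m)\to0$.

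Now suppose all the divergences are finite, and take $c_2$ larger than each of them. By the law of large numbers, the event
$$
\log(\pi_b/\pi_a)+\sum_{i=2}^m\log R_b(Y_i)\ge-c_2m
$$
has $\mathrm P_a$-probability at least $1/2$ for large $m$. It is independent of $Y_1$. If it occurs and $R_b(Y_1)>e^{c_2m}$, then $w\ge1/2$. Thus for every $b\ne a$,
$$
\mathrm E_a[w\mid Y_1]\ge\tfrac14I\big(R_b(Y_1)>e^{c_2m}\big).
$$
Averaging over $b$ and substituting in (B.8) proves the lower bound, with $c_3=\min_a\pi_a/(4s)$.

Finally, the positive semidefinite matrix $\boldsymbol\Delta_m$ tends to zero exactly when its trace does. Since $H$ is nonincreasing, for each $c>0$ the condition $mH(cm)\to0$ is equivalent to $uH(u)\to0$. □
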